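# On the existence of generalized-convex penalization functions in multi-objective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constraint $x\in X$ of a multi-objective optimization problem can be replaced by one additional objective function whose set of minimizers is $X$. We ask in which spaces this function can be chosen generalized-convex for every nonempty closed convex set $X$. For complete metrizable locally solid vector lattices, we show that a semi-strictly quasi-convex choice is always possible if and only if the space is locally convex, and that a convex choice is always possible if and only if the space is normable. No continuity or measurability is assumed. In an arbitrary complete metrizable topological linear space, both equivalences hold for Borel functions. For unrestricted functions on such a space, a semi-strictly quasi-convex choice is always possible if and only if every closed convex set is defined by linear, not necessarily continuous, inequalities.

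*2020 Mathematics Subject Classification.* 90C29, 26B25, 46A16, 46A40, 46N10.

*Key words and phrases.* Multi-objective optimization, Pareto efficiency, Penalization, Semi-strict quasi-convexity, Local convexity, F-spaces.

## 1. Introduction

Several weakenings of convexity are used in optimization, and each retains a different part of it (see, e.g., Cambini and Martein [2]). We compare three classes of real-valued functions on a topological linear space $\mathcal V$:

- *Quasi-convex functions*, whose lower-level sets are convex.
- *Semi-strictly quasi-convex functions*, whose local minimum points are global.
- *Convex functions*, which belong to both classes.

Each class is defined by an inequality along line segments, without reference to the topology.

In multi-objective optimization, Günther and Tammer [6, 7] remove a constraint $x\in X$ by adding a penalization function $\varphi$ that has $X$ as a lower-level set (see [5] for a later extension). Their main structural results need semi-strictly quasi-convex objectives, and quasi-convexity is not enough [7, Rem. 2.24 and 3.2]. The extended problem stays in this class only if $\varphi$ is semi-strictly quasi-convex too. By [7, Lem. 2.51], this forces the closed set $X$ to be convex. Conversely, for convex $X$ they use gauges, which need an interior point, distance functions, which need a norm, and directional functions, which need not be finite. None of these covers the constraint $x\le 0$ in the space of all sequences or of all random variables.

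We study the converse of their lemma: *in which spaces is every nonempty closed convex set a lower-level set of a semi-strictly quasi-convex function?* For F-spaces (complete metrizable topological linear spaces), the answer distinguishes the three classes.

| Class of functions | It describes every nonempty closed convex set if and only if $\mathcal V$ is |
|---|---|
| quasi-convex | arbitrary |
| semi-strictly quasi-convex | locally convex |
| convex | normable |

The first line is trivial: take $0$ on $X$ and $1$ elsewhere. We prove the other two for F-lattices without any regularity of the functions (Theorem 3.7), and for all F-spaces if the functions are Borel, for instance semi-continuous (Theorem 3.8). For unrestricted functions on a general F-space, we characterize the semi-strictly quasi-convex case by a geometric condition (Theorem 3.6) and by a separation property (Theorem 4.1).

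In separable Banach spaces, Azagra and Ferrera [1] obtain even smooth convex functions with a prescribed closed convex set of minimizers. Rabier [14] studies quasi-convex functions on topological linear spaces by category methods, and De Bernardi and Veselý [3] study their continuous extensions. The closest earlier result is the theorem of Kalton [9], preceded by that of Shapiro [16] for spaces with a basis, that an F-space with the Hahn–Banach extension property is locally convex (see also [10]). It settles the necessity of local convexity for *continuous* $\varphi$. Its witnesses are closed subspaces, however, and every subspace is the zero set of a possibly discontinuous seminorm. To exclude discontinuous functions, we therefore have to construct different sets. The summation argument in Theorem 3.2 adapts the classical proof that positive functionals are automatically continuous (see Namioka [13]).

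Section 2 introduces the problems and proves the auxiliary facts on generalized-convex functions. Section 3 contains the main results and examples. Section 4 treats systems of inequalities, and Section 5 concludes.

## 2. Preliminaries

Throughout, $\mathcal V$ is a real Hausdorff topological linear space. If $\mathcal V$ is an F-space, we fix an F-norm $\|\cdot\|$ that generates its topology (see [11]). It is subadditive and satisfies $\|\lambda x\|\le\|x\|$ for $|\lambda|\le1$, but it need not be homogeneous. We write
$$B_r:=\{x\mid \|x\|<r\},\qquad d_X(x):=\inf_{a\in X}\|x-a\|.$$
An *F-lattice* is an F-space and a vector lattice in which $|x|\le|y|$ implies $\|x\|\le\|y\|$.

Suppose that an F-space is not locally convex. Then some ball $B_\varepsilon$ contains none of the convex neighbourhoods $\frac1n\operatorname{conv}B_{1/n}$. Hence there are disjoint finite sets $J_n\subseteq\mathbb N$, points $x_i\in B_{1/n}$ and weights $\mu_i>0$ $(i\in J_n)$ with
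$$\sum_{i\in J_n}\mu_i=1,\qquad \Big\|\frac1n\sum_{i\in J_n}\mu_ix_i\Big\|\ge\varepsilon\quad\text{for all }n. \tag{2.1}$$

We use two classical results.

**Proposition 2.1.** *Let $\mathcal V$ be an F-space.*

1°. (Kalton [9]) *If every continuous linear functional on every closed subspace has a continuous linear extension to $\mathcal V$, then $\mathcal V$ is locally convex.*

2°. (Eidelheit [4]; see [12, Ch. 26]) *If $\mathcal V$ is locally convex and not normable, then there is a continuous linear surjection $T:\mathcal V\to\mathbb R^{\mathbb N}$.*

### 2.1. The original and the extended problem

For $f:\mathcal V\to\mathbb R^m$ and $X\subseteq\mathcal V$, a point $x^0\in X$ is *efficient* if there is no $x\in X$ with $f(x)\le f(x^0)$ componentwise and $f(x)\ne f(x^0)$. The set of efficient points is denoted by $\operatorname{Eff}(X\mid f)$. Given $\varphi:\mathcal V\to\mathbb R$, the extended problem has the objective $f^E:=(f,\varphi)$ and no constraint. The purpose of $\varphi$ is the identity
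$$\operatorname{Eff}(X\mid f)=X\cap\operatorname{Eff}(\mathcal V\mid f^E). \tag{2.2}$$

**Definition 2.2.** A function $\varphi:\mathcal V\to\mathbb R$ *describes* $X$ if $X=\{x\in\mathcal V\mid\varphi(x)\le0\}$.

The next lemma shows that such a description is necessary for (2.2). The implication 1° ⇒ 2° is [7, Th. 3.9].

**Lemma 2.3.** *Let $X$ be nonempty, closed and convex, and let $\varphi:\mathcal V\to\mathbb R$. The following statements are equivalent:*

1°. *$X=\operatorname{argmin}_{\mathcal V}\varphi$.*

2°. *(2.2) holds for all $m$ and all $f:\mathcal V\to\mathbb R^m$.*

3°. *(2.2) holds for all componentwise convex $f:\mathcal V\to\mathbb R^2$.*

*Proof.* Under 1°, $\varphi$ is constant on $X$ and larger outside $X$, which gives 2°. Clearly 2° implies 3°.

Assume 3°. Taking $f=0$ gives $X\subseteq\operatorname{argmin}\varphi$. Suppose that $z\in\operatorname{argmin}\varphi\setminus X$. Since $X$ is closed, there is $x^0\in X$ with $[x^0,z]\cap X=\{x^0\}$. Using a Hamel basis, choose a norm on $\mathcal V$, and let $f_1$ be the distance in this norm to the line through $x^0$ and $z$. Let $f_2$ be linear with $f_2(z)<f_2(x^0)$.

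The points with $f(x)\le f(x^0)$ form the ray from $x^0$ through $z$. By convexity, this ray meets $X$ only in $x^0$, so $x^0\in\operatorname{Eff}(X\mid f)$. But $z$ dominates $x^0$ with respect to $f^E$, contrary to (2.2). □

### 2.2. Generalized-convexity properties

A function $\varphi:\mathcal V\to\mathbb R$ is *quasi-convex* if
$$\varphi((1-\lambda)x+\lambda y)\le\max(\varphi(x),\varphi(y))\quad\text{for all }x,y\in\mathcal V,\ \lambda\in(0,1).$$
It is *semi-strictly quasi-convex* if this inequality holds strictly whenever $\varphi(x)\neq\varphi(y)$. It is *explicitly quasi-convex* if it has both properties.

Without semi-continuity, a semi-strictly quasi-convex function need not be quasi-convex. A radial regularization repairs this. We write $\varphi^+:=\max(\varphi,0)$.

**Lemma 2.4.** *Let $\varphi$ be semi-strictly quasi-convex, and assume that $Z:=\{\varphi\le0\}$ is convex and contains $0$. Put $h(x):=\sup_{0\le s<1}\varphi^+(sx)$. Then:*

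1°. *$0\le h(x)\le\varphi^+(x)\le h(2x)$ for all $x$.*

2°. *If $h(x)>0$, then $h(x)<h(2x)$.*

3°. *$h$ is quasi-convex.*

4°. *If $\varphi$ is Borel, then so is $h$.*

*Proof.* For $x\notin Z$ we have $\varphi(0)<\varphi(x)$, and hence
$$\varphi(sx)<\varphi(x)\quad\text{for all }s\in[0,1). \tag{2.3}$$
For $x\in Z$ we have $[0,x]\subseteq Z$. Thus $s\mapsto\varphi^+(sx)$ is nondecreasing on $[0,\infty)$ for every $x$. This gives 1°, and also 4°, since $h(x)=\sup_n\varphi^+((1-\frac1n)x)$.

2°. If $h(x)>0$, then $x\notin Z$, so $\frac32x\notin Z$. By (2.3), $h(x)\le\varphi(x)<\varphi(\frac32x)\le h(2x)$.

3°. Let $t:=\max(h(x),h(y))$, let $\lambda,s\in(0,1)$, and put $w:=s((1-\lambda)x+\lambda y)$. We must show that $\varphi(w)\le t$. Suppose that $\varphi(w)>t$. Choose $a_1<a_2$ and $b_1>b_2$ in $(0,1)$, close to $s$, with
$$\frac{s(1-\lambda)}{a_i}+\frac{s\lambda}{b_i}=1\qquad(i=1,2).$$
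Then $w$ is a convex combination of $a_ix$ and $b_iy$ with positive weights, and $\varphi\le t$ at both of these points. Semi-strict quasi-convexity forces $\varphi(a_ix)=\varphi(b_iy)=:c_i$. Moreover $c_i>0$, since otherwise $w\in Z$. Now (2.3) gives $c_1<c_2$ on the ray through $x$, and $c_2<c_1$ on the ray through $y$. This is a contradiction. □

**Lemma 2.5.** *Let $\varphi$ and $Z$ be as in Lemma 2.4, and let $W\subseteq\mathcal V$ satisfy $2W\subseteq W$ and $W\not\subseteq Z$. Then there are convex sets $C_j\supseteq Z$, $j\in\mathbb N$, that cover $W$, while none of them contains $W$. If $\varphi$ is Borel, they can be chosen Borel.*

*Proof.* By Lemma 2.4, $t^*:=\sup_Wh\in(0,\infty]$, and this supremum is not attained. Take $0\le t_j<t^*$ with $t_j\to t^*$, and put $C_j:=\{h\le t_j\}$. □

### 2.3. A penalization function built from seminorms

Put $\sigma(t):=t/(1+t)$. The function $\rho$ below is the usual one that metrizes a sequence of seminorms (see Rudin [15, Ch. 1]).

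**Lemma 2.6.** *Let $p_1\le p_2\le\cdots$ be seminorms on $\mathcal V$, and let $X$ be a nonempty convex set that is closed in the topology they generate. Put*
$$\rho(v):=\max_k2^{-k}\sigma(p_k(v)),\qquad\varphi(x):=\inf_{a\in X}\rho(x-a).$$
*Then $\varphi$ is nonnegative, explicitly quasi-convex and continuous in that topology, and it describes $X$.*

*Proof.* Since $\rho$ is symmetric, subadditive and quasi-convex and generates the topology, only semi-strict quasi-convexity needs proof.

Let $\varphi(x')<\varphi(x)=:r$ and $\lambda\in(0,1)$. For $k$ in the finite set $I:=\{k\mid2^{-k}>r\}$, put $r_k:=\sigma^{-1}(2^kr)$. Choose $a'\in X$ with $\rho(x'-a')<r$, and $a_n\in X$ with $\rho(x-a_n)\to r$. For $k\in I$ we get
$$p_k(x'-a')<r_k,\qquad\limsup_np_k(x-a_n)\le r_k.$$
So, for large $n$, the vector $v:=(1-\lambda)(x-a_n)+\lambda(x'-a')$ satisfies $p_k(v)<r_k$ for all $k\in I$. For $k\notin I$ we have $2^{-k}\sigma(p_k(v))<2^{-k}\le r$. As the maximum defining $\rho(v)$ is attained, $\varphi((1-\lambda)x+\lambda x')\le\rho(v)<r$. □

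## 3. Existence of generalized-convex penalization functions

Except in Examples 3.12 and 3.13, $\mathcal V$ is an F-space from now on. For a convex set $X$ with $0\in X$ and for $r\in(0,1]$, define
$$A_r(X):=r\operatorname{conv}(X\cap B_r).$$
These sets are convex, contain $0$, and increase with $r$ and with $X$. The family $A_r=A_r(X)$ satisfies
$$A_r\subseteq rX,\qquad cA_r\subseteq A_{cr}\quad\text{for }1\le c\le1/r. \tag{3.1}$$
Put
$$\gamma(X):=\lim_{r\downarrow0}\ \sup_{y\in A_r(X)}d_X(-y)\in[0,\infty].$$
The following condition will be decisive.

**(C)** $\gamma(X)=0$ for every convex set $X\subseteq\mathcal V$ with $0\in X$.

Every locally convex F-space satisfies (C), because there the sets $A_r(X)$ shrink to $0$. In general, averages of small elements of $X$ may be large, and (C) requires their negatives to stay close to $X$.

### 3.1. A sufficient condition

**Lemma 3.1.** *Let $X$ be closed and convex with $0\in X$ and $\gamma(X)=0$. Then $X$ is closed in the topology generated by some seminorms $p_1\le p_2\le\cdots$ on $\mathcal V$, which need not be continuous.*

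*Proof.* The sets $D_k:=A_{1/k}(X)-A_{1/k}(X)$ are convex, symmetric, decreasing in $k$, and absorbing in $E:=\operatorname{span}X$. Let $q_k$ be the gauge of $D_k$ on $E$. Choose a linear projection $\pi$ of $\mathcal V$ onto $E$ and any norm $\nu$ on $\mathcal V$, and put
$$p_k(v):=q_k(\pi v)+\nu(v-\pi v).$$

Let $z$ lie in the closure of $X$ for these seminorms. Then $z\in E$, and for every $k$ we can write $z=x_k+a_k-b_k$ with $x_k\in X$ and $a_k,b_k\in A_{1/k}(X)$. Fix $\theta\in(0,\frac13]$ and put $c:=(1-2\theta)/\theta\ge1$. Then
$$(1-2\theta)z=(1-2\theta)x_k+\theta(ca_k)+\theta(-cb_k).$$
For $k\ge c$, both $ca_k$ and $cb_k$ lie in $A_{c/k}(X)\subseteq X$. Since $\gamma(X)=0$, we have $d_X(-cb_k)\to0$. As $X$ is convex and closed, $(1-2\theta)z\in X$. Letting $\theta\downarrow0$ gives $z\in X$. □

### 3.2. Sets without a penalization function

The next theorem replaces the continuity of $\varphi$ by the completeness of $\mathcal V$.

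**Theorem 3.2.** *Let $W_0$ be a linear subspace of $\mathcal V$, and let $X_0\subseteq W_0$ be convex with $0\in X_0$. Assume that*
$$X_0-A_r(X_0)=W_0\quad\text{for all }r\in(0,1]. \tag{3.2}$$
*Let $\varphi$ be semi-strictly quasi-convex. If $Z:=\{\varphi\le0\}$ is convex and contains $\operatorname{cl}X_0$, then $W_0\subseteq Z$.*

*Proof.* For $\delta>0$, let $P_\delta$ be the set of all sums $\sum_{k=1}^\infty\lambda_kx_k$ with
$$x_k\in X_0,\qquad\lambda_k\ge0,\qquad\sum_k\big(\lambda_k+\|\lambda_kx_k\|\big)\le\delta.$$
By completeness, such series converge and may be rearranged and regrouped. Therefore:

(a) $P_1\subseteq\operatorname{cl}X_0\subseteq Z$.

(b) If $u_j\in P_{\delta_j}$ and $\sum_j\delta_j\le\delta$, then $\sum_ju_j\in P_\delta$. In particular, $2P_\delta\subseteq P_{2\delta}$.

(c) $P_{\delta'}\subseteq W_0+P_\delta$ for all $\delta,\delta'>0$, as one sees by splitting off finitely many terms.

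By (c), the set $W:=W_0-P_\delta$ does not depend on $\delta$. By (b), $2W\subseteq W$. Suppose that $W_0\not\subseteq Z$, and take the convex sets $C_j$ that Lemma 2.5 provides for $W$.

We claim that $-\frac12P_{2^{-j}}\subseteq C_j$ for some $j$. Otherwise, choose $u_j\in P_{2^{-j}}$ with $-\frac12u_j\notin C_j$ for every $j$, and put $u:=\sum_ju_j\in P_1$. Since $-u\in W$, we have $-u\in C_i$ for some $i$. Also $u-u_i\in P_1\subseteq C_i$. The midpoint of these two points is $-\frac12u_i$, which is a contradiction.

Fix such a $j$, and put $\delta:=2^{-j-1}$ and $r:=\delta/2$. By (b), $-P_\delta\subseteq C_j$. Since $r(X_0\cap B_r)\subseteq P_\delta$ and $C_j$ is convex, we get $-A_r(X_0)\subseteq C_j$. Now (3.2) yields
$$W_0=\tfrac12X_0+\tfrac12\big(-A_r(X_0)\big)\subseteq C_j.$$
Finally,
$$W=W_0-P_{\delta/2}\subseteq\tfrac12W_0+\tfrac12(-P_\delta)\subseteq C_j,$$
contrary to the choice of $C_j$. □

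To apply this theorem, we enlarge a convex set in prescribed directions while keeping one point outside its closure.

**Lemma 3.3.** *Let $X$ be convex with $0\in X$, let $\varepsilon>0$, and let $(A_r)_{0<r\le1}$ be any family of sets satisfying (3.1). Assume that each $A_r$ contains a point $y$ with $d_X(-y)>\varepsilon$. Then, for every sequence $(v_k)$ in $\mathcal V$, there are $y_k\in A_{2^{-k}}$ such that the closure of the convex set*
$$X_0:=X+\bigcup_{n\ge1}K_n,\qquad K_n:=\sum_{k=1}^n[0,1]\cdot(v_k+y_k),$$
*misses some point $z\in\operatorname{span}X$.*

*Proof.* Take $y_0\in A_1$ with $d_X(-y_0)>\varepsilon$, and put $z:=-2y_0$. Let
$$K_0:=\{0\},\qquad c_n:=1+2^{-n},\qquad\varepsilon_n:=c_n\varepsilon/4.$$
We choose the $y_n$ inductively so that
$$\|x+u-z\|\ge\varepsilon_n\quad\text{for all }x\in c_nX,\ u\in K_n. \tag{3.3}$$
This will give $d_{X_0}(z)\ge\varepsilon/4$. For $n=0$, (3.3) holds because $\|2a+2y_0\|\ge\|a+y_0\|>\varepsilon$ for $a\in X$.

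Assume (3.3) for $n-1$. Choose $t_0\in(0,1)$ with $\|t_0v_n\|\le\varepsilon_{n-1}-\varepsilon_n$. The set $K':=K_{n-1}+[0,1]\cdot v_n-z$ is compact, so there is $\lambda\in(0,\frac12]$ with $\lambda K'\subseteq B_{\varepsilon/2}$. Take $y\in A_{\lambda t_02^{-n}}$ with $d_X(-y)>\varepsilon$. By (3.1),
$$y_n:=\frac{y}{\lambda t_0}\in A_{2^{-n}}\subseteq2^{-n}X.$$
Consider $w:=x+u+t(v_n+y_n)-z$, where $x\in c_nX$, $u\in K_{n-1}$ and $t\in[0,1]$.

*Case 1:* $t\le t_0$. Then $x+ty_n\in c_nX+2^{-n}X=c_{n-1}X$. Hence $\|w\|\ge\varepsilon_{n-1}-\|tv_n\|\ge\varepsilon_n$.

*Case 2:* $t>t_0$. Put $\mu:=\lambda t_0/t\le\lambda$. Then $\mu x\in X$ and $\mu ty_n=y$. Hence
$$\|w\|\ge\|\mu w\|\ge\|\mu x+y\|-\|\mu(u+tv_n-z)\|\ge\varepsilon-\varepsilon/2\ge\varepsilon_n.$$

Thus (3.3) holds for $n$. □

**Theorem 3.4.** *Assume that (C) fails. Then there are a nonempty closed convex set $\widetilde X$ and a point $z\notin\widetilde X$ with the following property. If $\varphi$ is semi-strictly quasi-convex, and $\{\varphi\le0\}$ is convex and contains $\widetilde X$, then $\varphi(z)\le0$.*

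*Proof.* Let $\gamma(X)>\varepsilon>0$. For each $n$, choose $y^n\in A_{1/n}(X)$ with $d_X(-y^n)>\varepsilon$. Each $y^n$ is formed from finitely many points of $X\cap B_{1/n}$. Replace $X$ by the convex hull of $0$ and all these points. This does not decrease $d_X$, so the family $A_r(X)$ satisfies the assumptions of Lemma 3.3. Moreover, $W_0:=\operatorname{span}X$ now has a countable spanning set $S$.

Let $(v_k)$ be a sequence in $W_0$ in which every integer multiple of every element of $S$ occurs infinitely often. Take $y_k$, $X_0\subseteq W_0$ and $z\in W_0\setminus\operatorname{cl}X_0$ from Lemma 3.3.

For $2^{-k}\le r$ we have $y_k\in A_r(X_0)$ and $v_k+y_k\in X_0$, so $v_k\in X_0-A_r(X_0)$. This set is convex and contains all integer multiples of the elements of $S$. Hence it equals $W_0$, and (3.2) holds. By Theorem 3.2, the set $\widetilde X:=\operatorname{cl}X_0$ has the required property. □

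For convex functions, there is a second obstruction.

**Lemma 3.5.** *Let $\mathcal V$ be locally convex and not normable, and let $T$ be as in Proposition 2.1. Then no convex function describes the closed convex cone $X:=\{x\mid Tx\le0\}$.*

*Proof.* Suppose that a convex function $\varphi$ describes $X$. Choose $v_k$ such that $Tv_k$ is the $k$-th unit vector. Since $\varphi(0)\le0<\varphi(v_k)$, there are $t_k>0$ with $\varphi(t_kv_k)\ge k$. Choose $v$ with $Tv=(2t_k)_k$. Then $t_kv_k$ is the midpoint of $v$ and $2t_kv_k-v\in X$. Hence $k\le\varphi(v)/2$ for every $k$, which is impossible. □

### 3.3. The main results

**Theorem 3.6.** *For an F-space $\mathcal V$, the following statements are equivalent:*

1°. *Condition (C) holds.*

2°. *Every nonempty closed convex set is described by a nonnegative explicitly quasi-convex function.*

3°. *Every nonempty closed convex set is described by a semi-strictly quasi-convex function.*

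*Proof.* After a translation, 1° ⇒ 2° follows from Lemmata 3.1 and 2.6. The implication 2° ⇒ 3° is trivial, and 3° ⇒ 1° follows from Theorem 3.4. □

**Theorem 3.7.** *Let $\mathcal V$ be an F-lattice.*

1°. *Every nonempty closed convex set is described by a semi-strictly quasi-convex function if and only if $\mathcal V$ is locally convex.*

2°. *Every nonempty closed convex set is described by a convex function if and only if $\mathcal V$ is normable.*

*When the respective condition holds, the functions can be chosen nonnegative and continuous.*

*Proof.* In a locally convex F-space, apply Lemma 2.6 to seminorms that generate the topology. In a normed space, take the distance to the set. This proves sufficiency and the last assertion, without using the order.

For necessity in 1°, Theorem 3.6 gives $\gamma(\mathcal V_+)=0$ for the positive cone $\mathcal V_+$. For $x,y\ge0$ we have $\|x+y\|\ge\|y\|$, so $d_{\mathcal V_+}(-y)=\|y\|$. Hence the convex sets $A_r(\mathcal V_+)-A_r(\mathcal V_+)$ shrink to $0$ as $r\downarrow0$. Each of them contains $rB_r$, because $x=x^+-x^-$ and $\|x^\pm\|\le\|x\|$. They therefore form a base of convex neighbourhoods of $0$.

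Necessity in 2° follows from 1° and Lemma 3.5. □

Without an order, there are two ways to retain both equivalences. Let $C([0,1],\mathcal V)$ be the F-space of continuous paths in $\mathcal V$, with the F-norm $\|u\|_\infty:=\max_t\|u(t)\|$.

**Theorem 3.8.** *Let $\mathcal V$ be an arbitrary F-space. Both equivalences of Theorem 3.7 hold under either of the following modifications:*

1°. *Only Borel functions are admitted.*

2°. *All functions are admitted, but the sets and functions are taken in $C([0,1],\mathcal V)$.*

*Proof.* If $\mathcal V$ is locally convex or normable, then so is $C([0,1],\mathcal V)$. Thus sufficiency follows as before. Also, $\mathcal V$ is the closed subspace of constant paths. By Lemma 3.5, it therefore remains to treat a space $\mathcal V$ that is not locally convex. In each setting we must find a closed convex set that has no semi-strictly quasi-convex description. Fix data as in (2.1).

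1°. Let $M$ be the closed span of the $x_i$. It is separable and not locally convex. We work in $M$, and $B_r$ denotes its balls.

By Proposition 2.1, some continuous linear functional $\ell$ on a closed subspace of $M$ has no continuous linear extension to $M$. Let $N:=\ker\ell$ and choose $e$ with $\ell(e)=1$. Then $e\in N+r\operatorname{conv}B_r$ for every $r\in(0,1]$. Indeed, a continuous functional separating $e$ from this open convex set would vanish on $N$ but not at $e$, and a multiple of it would extend $\ell$.

Put $X:=N+\mathbb R_+e$ and $A_r:=X\cap r\operatorname{conv}B_r$. This family satisfies (3.1). Each $A_r$ contains a point $y\in e+N$, and
$$d_X(-y)=\inf_{t\ge1,\ a\in N}\|te+a\|\ge d_N(e)>0.$$
Apply Lemma 3.3 to a sequence $(v_k)$ all of whose tails are dense in $M$. We obtain a closed convex set $\widetilde X:=\operatorname{cl}X_0\subsetneq M$ that contains $0$ and all points $v_k+y_k$, where $y_k\in\operatorname{conv}B_{2^{-k}}$.

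The set $\widetilde X$ meets every nonempty open convex set $O\subseteq M$. To see this, choose $v$ and $r$ with $v+2\operatorname{conv}B_r\subseteq O$, and then $k$ with $2^{-k}\le r$ and $v_k\in v+B_r$. Then $v_k+y_k\in O$.

Suppose that a Borel semi-strictly quasi-convex function describes $\widetilde X$. Apply Lemma 2.5 to its restriction to $M$, with $W=M$. Then $M$ is covered by convex Borel sets $C_j$ with $\widetilde X\subseteq C_j\subsetneq M$. By Baire's theorem, some $C_j$ is comeagre in a nonempty open set $U\subseteq M$.

For $v\in U$, both $C_j$ and $2v-C_j$ are comeagre in the nonempty open set $U\cap(2v-U)$. They intersect, so $v\in C_j$ by convexity. Thus $\operatorname{int}_MC_j\ne\emptyset$. Now let $v\in M$ be arbitrary. The open convex set $2v-\operatorname{int}_MC_j$ meets $\widetilde X\subseteq C_j$, so again $v\in C_j$. Hence $C_j=M$, a contradiction.

2°. Let $(\theta_i)_i:[0,1]\to[0,1]^{\mathbb N}$ be a continuous surjection (a Peano curve onto the Hilbert cube), and put $u_i(t):=\theta_i(t)x_i$. Let $X$ be the cone of finite nonnegative combinations of the $u_i$. Since $\|u_i\|_\infty\le\|x_i\|$, we have
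$$y^n:=\frac1n\sum_{i\in J_n}\mu_iu_i\in A_{1/n}(X).$$
For $x\in X$, write $x+y^n=\sum_ia_iu_i$ with $a_i\ge\mu_i/n$ for $i\in J_n$. Choose $t$ such that $\theta_i(t)=\mu_i/(na_i)$ for $i\in J_n$, and $\theta_i(t)=0$ for all other $i$. By (2.1), $\|x+y^n\|_\infty\ge\varepsilon$. Thus $\gamma(X)\ge\varepsilon$, and Theorem 3.6 applies to $C([0,1],\mathcal V)$. □

For multi-objective problems, Theorem 3.7 has the following consequence.

**Corollary 3.9.** *Let $\mathcal V$ be an F-lattice.*

1°. *If $\mathcal V$ is locally convex (normable), then for every nonempty closed convex set $X$ there is a continuous semi-strictly quasi-convex (convex) function $\varphi$ such that (2.2) holds for all $f$.*

2°. *If $\mathcal V$ is not locally convex (not normable), then there is a nonempty closed convex set $X$ such that, for every semi-strictly quasi-convex (convex) function $\varphi$, (2.2) fails for some componentwise convex $f:\mathcal V\to\mathbb R^2$.*

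*Proof.* Combine Theorem 3.7 with Lemma 2.3. For 2°, note that $\varphi-\min\varphi$ describes $X$ whenever $X=\operatorname{argmin}\varphi$. □

### 3.4. Examples

**Example 3.10.** In $\mathbb R^{\mathbb N}$, no convex function describes the constraint $x\le0$, by Lemma 3.5. By Lemma 2.6, it is described by the continuous explicitly quasi-convex function
$$\varphi(x)=\max_k2^{-k}\sigma(x_k^+).$$
So generalized convexity is needed even to penalize a system of linear inequalities.

**Example 3.11.** Let $\mathcal V=L^p[0,1]$ with $0\le p<1$. Use the F-norm $\int|x|^p$ for $p>0$, and $\int\sigma(|x|)$ for $p=0$. Every $x\ge0$ is the average of the $n$ functions $nx\mathbf 1_{E_i}$, where the sets $E_1,\dots,E_n$ partition $[0,1]$. For a suitable partition, their F-norms are at most $n^{p-1}\|x\|$ if $p>0$, and at most $1/n$ if $p=0$.

Hence $A_r(\mathcal V_+)=\mathcal V_+$, and (3.2) holds with $X_0=\mathcal V_+$ and $W_0=\mathcal V$. By Theorem 3.2, no semi-strictly quasi-convex function describes the constraint "$x\ge0$ almost everywhere".

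The next two examples show that neither metrizability nor completeness can be dropped from Theorem 3.7.

**Example 3.12.** Let $\Gamma$ be uncountable. The lattice $\mathbb R^\Gamma$ is complete and locally convex. Nevertheless, no semi-strictly quasi-convex function describes $X:=\{x\mid x\le0\}$.

Suppose that $\varphi$ does. Composing with $\arctan$, we may assume that $\varphi$ is bounded. Let $h$ be as in Lemma 2.4. If $2x\le y$, then $x$ is the midpoint of $y$ and a point of $X$, so $h(x)\le h(y)$.

For the unit vectors $e_i$, put $c_i:=\sup_{t>0}h(te_i)>0$. As $\Gamma$ is uncountable, there are distinct indices, which we label $k\in\mathbb N$, such that $(c_k)$ is nondecreasing, with limit $c>0$. We consider only vectors supported on these indices. By quasi-convexity, $h(v)\le c$ for every finitely supported $v\ge0$. Choose $t_k>0$ with $h(t_ke_k)\to c$.

By transfinite recursion and diagonalization, choose $x_\alpha\in\mathbb R^{\mathbb N}$ for $\alpha<\omega_1$ such that $x_\alpha(k)\ge2t_k$ for all $k$, and $x_\beta(k)\ge8x_\alpha(k)$ for all large $k$ whenever $\alpha<\beta$. Then $h(x_\alpha)\ge c$ for all $\alpha$. For $\alpha<\beta$, there is a finitely supported $v\ge0$ with $8x_\alpha\le x_\beta+v$. Hence
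$$h(x_\alpha)<h(2x_\alpha)\le h\big(\tfrac12(x_\beta+v)\big)\le h(x_\beta).$$
This gives a strictly increasing $\omega_1$-sequence of real numbers, which is impossible.

**Example 3.13.** Let $\mathcal V$ be the lattice of finitely supported sequences with the topology of $\ell^{1/2}$. It is metrizable and not locally convex. Nevertheless, every nonempty closed convex set $X$ is described by a convex function.

Indeed, $X$ meets each finite-dimensional subspace in a closed set. In countable dimension, the sets with this property are the closed sets of a locally convex topology (Kakutani and Klee [8]). So $X$ is defined by linear inequalities $\ell_k(x)\le c_k$. Countably many suffice, because $\mathcal V$ is a countable union of finite-dimensional spaces. Scale them so that $|c_k|\le1$ and $|\ell_k(e_i)|\le1$ for $i\le k$. Then $\sup_k(\ell_k-c_k)$ is finite and convex, and it describes $X$.

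## 4. Feasible sets given by systems of inequalities

In [7, Sec. 4], the feasible set is given by finitely many inequalities. We now allow systems
$$X=\{x\in\mathcal V\mid g_i(x)\le0\ \text{ for all }i\in I\} \tag{4.1}$$
with an arbitrary index set $I$ and functions $g_i:\mathcal V\to\mathbb R$ that need not be continuous.

**Theorem 4.1.** *For an F-space $\mathcal V$, each of the following statements is equivalent to those of Theorem 3.6:*

1°. *Every nonempty closed convex set has the form (4.1) with affine functions $g_i$.*

2°. *Every nonempty closed convex set has the form (4.1) with countably many convex functions $g_i$.*

3°. *Every nonempty closed convex set has the form (4.1) with explicitly quasi-convex functions $g_i$.*

*Proof.* Assume (C), and let $X$ be closed and convex, without loss of generality with $0\in X$. Take the seminorms $p_k$ of Lemma 3.1. The separation theorem in the topology they generate gives 1°. The functions $g_k(x):=\inf_{a\in X}p_k(x-a)$ give 2°. Each of 1° and 2° implies 3°.

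If (C) fails, take $\widetilde X$ and $z$ from Theorem 3.4. Every explicitly quasi-convex inequality that holds on $\widetilde X$ also holds at $z$. So 3° fails. □

**Corollary 4.2.** *For an F-lattice $\mathcal V$, each statement of Theorem 4.1 is equivalent to local convexity. Finitely many convex inequalities suffice for every nonempty closed convex set if and only if $\mathcal V$ is normable.*

*Proof.* This follows from Theorems 3.7 and 4.1, since a maximum of finitely many convex functions is convex. □

In particular, every F-lattice that is not locally convex contains a closed convex set and an outside point that no linear functional, continuous or not, separates strongly.

**Remark 4.3.** In 3° of Theorem 4.1, explicit quasi-convexity cannot be weakened to semi-strict quasi-convexity. The function that equals $1$ at one point and $0$ elsewhere is semi-strictly quasi-convex, and every subset of $\mathcal V$ has the form (4.1) with such functions.

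## 5. Concluding remarks

In every locally convex F-space, each nonempty closed convex constraint can be replaced by one continuous semi-strictly quasi-convex criterion. The formulas of [7, Th. 3.9, 3.25 and 3.33] can then be used without leaving the class of generalized-convex problems, even if the feasible set has no interior point and the space is not normable. Among F-lattices this range is exact, and a convex criterion is always available only in the normable case.

For an F-space without lattice structure and for functions that are not Borel, our answer is condition (C). This condition passes to closed subspaces, so it fails whenever the space contains a copy of an F-lattice that is not locally convex, such as $\ell^p$ with $0<p<1$. We have not determined whether (C) implies local convexity in all F-spaces.
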